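\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\doop}{\operatorname{do}}

\title{Logarithmic Causal Falsification:\\A Counterexample and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experiment on which two causal models disagree sharply may say little about the remaining candidates. This matters for the logarithmic elimination theorem of Adversarial Causal Intervention Falsification \citep{eslami2026}, which asserts that, under balanced separation, maximizing pairwise disagreement finds the truth among $n$ models in $O(\log n)$ rounds. The theorem is false as stated, so it has no proof at full strength. We show that: (i) the proposed rule can need $n-1$ rounds with no noise and no ties; (ii) once the largest discrepancy is replaced by a worst-case quantile, the claimed bound has a four-sentence proof under the same separation assumption; and (iii) no deterministic rule improves its leading constant. We also prove the equilibrium theorem of the same paper, in its stated setting, without the minimax theorem.
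\end{abstract}

\noindent\textbf{Keywords:} causal discovery; intervention design; generalized binary search; version spaces; integral probability metrics.

\section{Introduction}

A sequential design is fast when every experiment rules out many hypotheses. The size of a discrepancy governs how easily it is detected, but does not govern how many hypotheses it rules out. A logarithmic guarantee has to control both quantities.

\citet{eslami2026} introduced Adversarial Causal Intervention Falsification (ACIF), a game in which an adversary chooses interventions to refute structural causal models (SCMs). That paper labels no result as its main theorem. We take it to be Theorem 15, on logarithmic elimination, which is the guarantee for the proposed algorithm and the subject of the paper's simulation. Section~\ref{sec:population} also treats the identification and equilibrium theorems.

Our aim was a simpler proof of Theorem 15 exactly as stated. \emph{We do not give one, because the statement is false.} Its assumption provides one intervention that splits the candidates evenly, and its selection rule may choose another. The original proof treats the two as the same. We change the selection score so that this step follows from the definition. The separation assumption and the bound are preserved.

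\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.5em]
\item We refute the stated theorem with seven two-variable SCMs (Proposition~\ref{prop:false}). It also fails on longer versions of the paper's own chain example (Section~\ref{sec:examples}).
\item We give a short, self-contained proof of the corrected theorem (Theorem~\ref{thm:main}), which accommodates the original tolerances for selection and estimation (Corollary~\ref{cor:noise}).
\item We show that the corrected bound is asymptotically optimal (Proposition~\ref{prop:sharp}).
\item We replace the use of the minimax theorem by an explicit pure saddle point (Proposition~\ref{prop:population}).
\end{enumerate}

\section{Background and related work}

\subsection{Generalized binary search}

Generalized binary search (GBS) asks the binary question that divides the surviving hypotheses most evenly \citep{garey1974,nowak2011}. The closest correct predecessor of our result is Theorem 1 of \citet{nowak2011}, whose proof shows that each query removes a fixed fraction of the hypotheses and then iterates. Eslami credits this argument, and we use it too. Judging a query by what it removes under its least favorable answer is also the idea behind the splitting index of \citet{dasgupta2005}. Our score adapts that idea to real-valued discrepancies, and we claim no novelty for the principle. We know of no earlier counterexample to, or correction of, the ACIF theorem.

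\subsection{Disagreement and active causal discovery}

\citet{henaff2019} analyzes exploration by maximal model disagreement in reinforcement learning, with a guarantee that rests on a rank condition. \citet{vershinin2025} prune hypotheses using actions chosen through total variation distances. For causal trees, \citet{greenewald2019} obtain logarithmically many interventions by targeting a central node of the remaining candidates. Section~\ref{sec:examples} shows that maximal disagreement can miss such nodes even on a path.

\section{Problem formulation}

\subsection{Models, interventions, and critics}

We use the setting of \citet{eslami2026}. A finite class $\Mcal$ of SCMs contains the truth $M_\star$, and $\Qcal$ is a finite set of interventions with costs $c(q)\ge0$. Write $P_M^q$ for the law of $M$ under $q$. A symmetric, uniformly bounded critic class $\Fcal_q$ defines the discrepancy
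\[
d_q(M,M')=\sup_{f\in\Fcal_q}\bigl|\E_{P_M^q}f-\E_{P_{M'}^q}f\bigr|.
\]
A sequential procedure starts from the version space $\Vcal_0=\Mcal$. While $|\Vcal_t|>1$, it selects and performs an intervention $q_{t+1}$ and passes to a subset $\Vcal_{t+1}\subseteq\Vcal_t$. Let $T$ be the number of rounds performed. Costs do not enter the elimination theorem, and we use them only in Section~\ref{sec:population}.

\subsection{The elimination claim}

\begin{assumption}[Balanced separation; Eslami's Assumption 14]
\label{ass:balanced}
For some $\rho\in(0,1)$ and $\gamma>0$, each $\Vcal\subseteq\Mcal$ with $M_\star\in\Vcal$ and $|\Vcal|>1$ admits an intervention $q$ and a partition into two sides, each of size at most $(1-\rho)|\Vcal|$, such that $d_q(M,M')\ge\gamma$ whenever $M$ and $M'$ lie on opposite sides.
\end{assumption}

The original selection score is the maximum pairwise disagreement
\[
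A_\Vcal(q)=\max_{M,M'\in\Vcal}d_q(M,M').
\]
Eslami's Theorem 15 asserts that
\begin{equation}
T\le\left\lceil\frac{\log|\Mcal|}{-\log(1-\rho)}\right\rceil
\label{eq:claim}
\end{equation}
whenever Assumption~\ref{ass:balanced} holds and, in every round,
\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item discrepancies under $q_{t+1}$ are estimated with error at most $\gamma/4$;
\item $q_{t+1}$ maximizes $A_{\Vcal_t}$ to within $\gamma/4$;
\item the update keeps $M_\star$ and removes every $M$ with $d_{q_{t+1}}(M_\star,M)\ge\gamma$.
\end{enumerate}

\section{Population theory}
\label{sec:population}

For $\lambda\ge0$, the generator minimizes and the adversary maximizes $D(M,q)=d_q(M_\star,M)-\lambda c(q)$. Put $V_0(M)=\sup_q d_q(M_\star,M)$. The following contains Theorem 5, Corollary 6, and Theorem 9 of \citet{eslami2026}.

\begin{proposition}[Identification and a pure equilibrium]
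\label{prop:population}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The minimum of $V_0$ is zero, and its minimizers are the models with $d_q(M_\star,M)=0$ for all $q$. In particular, $M_\star$ is the only minimizer if any two distinct models have positive discrepancy under some intervention.
\item If $q_0$ is a cheapest intervention, then $(M_\star,q_0)$ is a saddle point of the mixed game. Hence the min--max and max--min values coincide.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), a supremum of nonnegative terms vanishes exactly when all its terms do, as happens at $M_\star$. For (b), all $M$ and $q$ satisfy
\[
D(M_\star,q)=-\lambda c(q)\le-\lambda c(q_0)=D(M_\star,q_0)\le D(M,q_0),
\]
and these inequalities survive averaging over $q$ and over $M$.
\end{proof}

Part (a) is the original argument, which we do not claim to simplify. Part (b) removes the minimax theorem from the original proof by using that paper's standing assumption $M_\star\in\Mcal$. It also shows that neither player needs to randomize.

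\section{Sequential intervention selection}

\subsection{Failure of maximum pairwise disagreement}

\begin{proposition}[Linear elimination under balanced separation]
\label{prop:false}
For every $n\ge2$ there are $n$ observationally equivalent SCMs satisfying Assumption~\ref{ass:balanced} with $\rho=1/3$ and $\gamma=1$, on which noiseless ACIF satisfies \textup{(H1)--(H3)} and takes $n-1$ rounds. In particular, \eqref{eq:claim} fails for $n=7$.
\end{proposition}

\begin{proof}
For $1\le i\le n$, define an SCM with values in $\{0,\dots,n-1\}^2$ by
\[
M_i:\qquad X:=0,\qquad Y:=X\,\ind\{X\ge i\}.
\]
Allow the interventions $\doop(X=x)$ for $0\le x<n$, with critics $\pm y$. Then
\[
d_x(M_i,M_j)=x\,\ind\{i\le x<j\}\qquad(i<j).
\]
Given $s\ge2$ of the models, let $x$ be their $\lfloor s/2\rfloor$-th smallest index. The sides $\{i\le x\}$ and $\{i>x\}$ are at distance $x\ge1$, and each has at most $\lceil s/2\rceil\le2s/3$ members. This verifies the assumption.

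Let $M_\star=M_1$, use exact discrepancies, and remove precisely the models whose law under the selected intervention differs from the true law. Then (H1) and (H3) hold. On $\Vcal=\{M_1,\dots,M_m\}$ with $m\ge2$, we have $A_\Vcal(x)=x\,\ind\{x<m\}$, so (H2) forces $x=m-1$. This intervention removes only $M_m$. Thus $T=n-1$. For $n=7$ we get $T=6$, whereas \eqref{eq:claim} gives $T\le5$ because $(3/2)^5>7$.
\end{proof}

\subsection{Elimination by guaranteed disagreement}

The score $A_\Vcal$ asks how far \emph{some} model is from \emph{one} rival. We ask instead how far \emph{every} model is from a \emph{fixed fraction} of the candidates.

\begin{definition}[Guaranteed disagreement]
\label{def:score}
Let $G_\Vcal(q)$ be the largest $r\ge0$ such that
\[
\bigl|\{M'\in\Vcal:d_q(M,M')\ge r\}\bigr|\ge\rho|\Vcal|
\qquad\text{for every }M\in\Vcal.
\]
\end{definition}

To compute $G_\Vcal(q)$, take the $\lceil\rho|\Vcal|\rceil$-th largest entry in each row of the pairwise discrepancy table, and then take the smallest of these. The score $A_\Vcal(q)$ is the largest entry of the same table. Neither requires knowing which model is true.

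\begin{theorem}[Logarithmic elimination, corrected]
\label{thm:main}
Let Assumption~\ref{ass:balanced} hold and let $0\le\varepsilon<\gamma$. Suppose that in every round $q_{t+1}$ maximizes $G_{\Vcal_t}$ to within $\varepsilon$, and the update keeps $M_\star$ and removes every $M$ with $d_{q_{t+1}}(M_\star,M)\ge\gamma-\varepsilon$. Then the procedure stops at $\{M_\star\}$, with
\[
T\le\left\lfloor\frac{\log|\Mcal|}{-\log(1-\rho)}\right\rfloor.
\]
\end{theorem}

\begin{proof}
If $|\Vcal_t|>1$, both sides of the partition in Assumption~\ref{ass:balanced} have at least $\rho|\Vcal_t|$ members, so the corresponding intervention has score at least $\gamma$. Hence $G_{\Vcal_t}(q_{t+1})\ge\gamma-\varepsilon$. Taking $M=M_\star$ in Definition~\ref{def:score} shows that the update removes at least $\rho|\Vcal_t|$ models. Since $M_\star$ survives, any $t$ completed rounds give $1\le|\Vcal_t|\le(1-\rho)^t|\Mcal|$, which is the bound.
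\end{proof}

For $\varepsilon=0$, the condition on the update is exactly (H3). The two original $\gamma/4$ tolerances can also be kept, if the update is the confidence-threshold test of Eslami's Algorithm 1 with radius $\gamma/4$.

\begin{corollary}[Original tolerances]
\label{cor:noise}
Suppose Assumption~\ref{ass:balanced} and \textup{(H1)} hold, and \textup{(H2)} holds with $G$ in place of $A$. Keep a model exactly when its estimated discrepancy from the truth under the selected intervention is at most $\gamma/4$. Then \textup{(H3)} and \eqref{eq:claim} hold, and the procedure returns $M_\star$.
\end{corollary}

\begin{proof}
The estimate for $M_\star$ is at most $\gamma/4$, and the estimate for a model at distance at least $3\gamma/4$ is at least $\gamma/2$. Apply Theorem~\ref{thm:main} with $\varepsilon=\gamma/4$.
\end{proof}

\begin{remark}[Other selectors]
The proof uses only $G_{\Vcal_t}(q_{t+1})\ge\gamma-\varepsilon$. Subject to this constraint, one may maximize $A_{\Vcal_t}$ or minimize cost. In particular, the proof with $\varepsilon=0$ covers the original statement under the extra hypothesis that the selected intervention is always a balanced one.
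\end{remark}

\section{Worked example: a Markov-equivalent chain}
\label{sec:examples}

The interventions in Proposition~\ref{prop:false} have unequal strengths. The failure persists at equal strengths, on the $n$-node version of the three-node chain in \citet{eslami2026}.

\paragraph{Setup.} Fix $b\in(0,1)$ and $n=4r+1$ with $r\ge1$. Let $M_i$ orient the path $X_1-\cdots-X_n$ away from $X_i$. The root is a uniform sign, and every other variable is its parent times an independent sign of mean $b$. All $n$ models have the observational law $2^{-n}\prod_{j<n}(1+bx_jx_{j+1})$. Allow the interventions $\doop(X_k=1)$. Use the critics $x\mapsto\sigma\cdot x$ with $\sigma\in\{\pm1\}^n$, so that $d_k$ is the $\ell_1$ distance between mean vectors.

Under intervention $k$, a descendant $X_j$ of $X_k$ has mean $b^{|j-k|}$, and a non-descendant has mean zero. Put $L_k=\sum_{j=1}^{k-1}b^j$ and $R_k=\sum_{j=1}^{n-k}b^j$. Then
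\[
d_k(M_i,M_j)=L_k\,\ind\{i<k\le j\}+R_k\,\ind\{i\le k<j\}\qquad(i<j).
\]
Since $R_k\ge b$ for $k<n$, the median cut from Proposition~\ref{prop:false} verifies Assumption~\ref{ass:balanced} with $\rho=1/3$ and $\gamma=b$.

\paragraph{Results.} Let $M_\star=M_1$, maximize $A$ exactly, and remove the models with nonzero discrepancy from the truth. The initial score is $S_k=L_k+R_k$. As $S_{k+1}-S_k=b^k-b^{n-k}$, it increases strictly up to $k=2r+1$ and then decreases strictly. The first round therefore leaves $\{M_1,\dots,M_{2r}\}$.

On $\{M_1,\dots,M_m\}$ with $m$ even and $2\le m\le2r$, the score is $S_k$ for $k<m$, is $L_m$ for $k=m$, and is zero for $k>m$. Because $S_{m-1}-L_m=R_{m-1}-b^{m-1}>0$, the unique maximizer is $k=m-1$. It removes exactly $M_{m-1}$ and $M_m$ when $m\ge4$, and it ends the search when $m=2$. Hence
\[
T=r+1=(n+3)/4.
\]
For $n=41$ this is $11$ rounds, while \eqref{eq:claim} allows $10$. Maximizing $G$ takes at most $9$ by Theorem~\ref{thm:main}.

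\paragraph{Interpretation.} The original rule stays near the middle of the graph, where effects are largest, although the surviving roots lie to one side. Centered linear-Gaussian mechanisms with coefficient $b$ have the same mean vectors, and rescaling the intervention value rescales all discrepancies equally. The same count therefore holds for these orientations with the coefficient $0.8$, values $\pm1.5$, and $\ell_1$ discrepancy of Eslami's simulation.

\section{Failure modes and scope}

\paragraph{Selection error.} The update threshold $\gamma-\varepsilon$ in Theorem~\ref{thm:main} cannot be raised. Take $\rho=1/2$, two models, and two interventions with discrepancies $\gamma$ and $\gamma-\varepsilon$. Here $A=G$, and the selector may choose the weaker intervention forever. An update with a higher threshold then removes nothing. With $\varepsilon=\gamma/4$, this exposes a second defect in (H1)--(H3), which the explicit test in Corollary~\ref{cor:noise} repairs.

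\paragraph{Estimated scores.} If all discrepancy tables are estimated entrywise to within $\alpha$, then so are their order statistics, and hence so is $G$. Maximizing the estimated score gives $\varepsilon=2\alpha$. These tables are obtained by simulating the candidates and use no real experiments.

\paragraph{Unknown constants.} Unlike $A$, the score $G$ needs a valid value of $\rho$. If only $\gamma$ is known, one can maximize $\min_{M\in\Vcal}|\{M'\in\Vcal:d_q(M,M')\ge\gamma\}|$ instead. A balanced intervention makes this count at least $\rho|\Vcal|$, so the maximizer has $G_\Vcal\ge\gamma$ and the same bound holds under (H3). For binary responses at distance $\gamma$, this rule is GBS.

\section{Conclusion}

Balanced separation ensures that a good experiment exists, but maximum pairwise disagreement need not find it. Guaranteed disagreement measures the property that the assumption provides and the update uses. With this score, the bound claimed for ACIF follows from the classical counting argument in four sentences.

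\appendix

\section{Additional proofs: optimality of the bound}

When $|\Mcal|\ge3$, applying Assumption~\ref{ass:balanced} to a set of three models forces $\rho\le1/3$. The next result therefore covers every feasible $\rho$. Its proof adapts the standard first-moment argument for random set covering; see \citet{vercellis1984} for that model. Nothing above depends on it.

\begin{proposition}[Optimal leading constant]
\label{prop:sharp}
Fix $\rho\in(0,1/3]$ and $\eta\in(0,1)$. For all large $n$, there are $n$ SCMs satisfying Assumption~\ref{ass:balanced} with constants $(\rho,1)$ for every choice of truth, on which every deterministic procedure needs more than $(1-\eta)\log n/(-\log(1-\rho))$ rounds for some truth. This holds even if each round reveals the exact post-intervention law.
\end{proposition}

\begin{proof}
Fix $p\in(\rho,1/2)$. For $1\le i\le n$ and $1\le x\le n^2$, draw independent Bernoulli$(p)$ bits $\xi_{i,x}$, and put $\xi_{i,0}=0$. Given the bits, let $M_i$ be the SCM $X:=0$, $Y:=\xi_{i,X}$. Use the interventions $\doop(X=x)$ for $0\le x\le n^2$ and the critics $\pm y$.

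For a set of $s\ge2$ models, a column $x\ge1$ gives a balanced partition if its number of ones on that set lies in $[\rho s,(1-\rho)s]$. This has positive probability for each $s$, since the interval contains $\lfloor s/2\rfloor$. By the law of large numbers, the probability tends to one as $s\to\infty$. It is thus at least some $a>0$ independent of $s$ and $n$. The probability that some set has no balanced column is at most $2^n(1-a)^{n^2}=o(1)$.

Now put
\[
t=\left\lfloor\frac{\log n-3\log\log n}{-\log(1-p)}\right\rfloor,
\qquad u=(1-p)^t\ge\frac{(\log n)^3}{n}.
\]
For a fixed sequence of $t$ interventions, each model independently answers $Y=0$ throughout with probability at least $u$. The probability that fewer than two models do so is at most $n(1-u)^{n-1}\le n\exp(-(\log n)^3/2)$. There are $(n^2+1)^t=\exp(O((\log n)^2))$ sequences. With probability $1-o(1)$, every sequence therefore has two such models.

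Fix bits with both properties, and answer $Y=0$ to the first $t$ interventions of the procedure. Two models agree with all these answers, so the procedure cannot correctly identify both within $t$ rounds. Taking $p$ close enough to $\rho$ and then $n$ large gives the claim.
\end{proof}

\end{document}
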